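# Broken Translation Manifolds: A Proof of the Liu–Pego Convexity Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we prove a conjecture of Liu and Pego. Suppose a body breaks into countably many pieces, which are translated with velocities given by the gradient of a Lipschitz potential. If the pieces do not overlap, then the potential is locally convex. This was known under the additional assumption that the velocity has bounded variation. Our proof needs only a Sobolev potential. It also applies to potential flows that are not rigid but never increase density, and it works for every transport cost $|x-y|^p$ with $1<p<\infty$. As a consequence, a convex body that breaks in this way travels along a Wasserstein geodesic. For the quadratic cost we also prove a sharp quantitative form of the conjecture: the negative part of the Hessian has mass at most the initial rate of overlap.

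## 1. Introduction

Families of images obtained by moving a fixed object are a basic test for any geometry on images. Hamm, Henscheid, and Kang [11] based their Wassmap algorithm on the fact that Wasserstein distances pass this test: the translates of a measure form an isometric copy of the set of translation vectors, for every exponent $p\in(1,\infty)$. They establish this for absolutely continuous measures, where transport maps have potentials. They then reach arbitrary measures by smoothing and passing to the limit.

Here we ask what remains true when the object breaks and each fragment is translated separately. This leads to an open problem from the mechanics of incompressible flows, which is not considered in [11].

### 1.1. Challenges when the object breaks

Let $\Omega\subset\mathbb R^d$ be open. Call $\varphi:\Omega\to\mathbb R$ *piecewise affine* if it is locally affine on an open set $A$ of full measure in $\Omega$. The map $x\mapsto x+t\nabla\varphi(x)$ then translates each component of $A$. If $\Omega$ and $\varphi$ are convex, the components never collide. Liu and Pego [15] conjectured a converse, which we state following [5].

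**Conjecture (Liu–Pego).** *Let $\varphi$ be Lipschitz and piecewise affine. If $x\mapsto x+t\nabla\varphi(x)$ is injective on $A$ for almost every $t>0$, then $\varphi$ is locally convex.*

For finitely many pieces one can inspect the common faces, since a concave crease causes an immediate collision. Infinitely many pieces need not share any faces, and the velocity can vary on a fractal null set. Absence of collisions implies that $\Delta\varphi$ is a nonnegative measure. However, the mass of the Laplacian does not in general control that of the Hessian [20], so the structure theory of BV functions is not directly available.

### 1.2. Potential flows in Wasserstein space

Fix $p\in(1,\infty)$, and put $q=p/(p-1)$ and $V(\xi)=|\xi|^{q-2}\xi$, with $V(0)=0$. The displacement of an optimal map for the cost $|x-y|^p$ has the form $V(\nabla\varphi)$ [9]. We therefore consider the *potential flow*
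$$X_t(x)=x+tv(x),\qquad v=V(\nabla\varphi),\qquad t\ge0 .$$
The potential $\varphi$ is *admissible* if $\varphi\in W^{1,q}_{\rm loc}(\Omega)$. When $p=2$, so that $v=\nabla\varphi$, we require only $\varphi\in W^{1,1}_{\rm loc}(\Omega)$.

Write $|E|$ for Lebesgue measure. The *overlap* at time $t$ and the *overlap rate* are
$$\omega(t)=\sup_{|E|<\infty}\big(|X_t^{-1}(E)|-|E|\big),\qquad m=\liminf_{t\downarrow0}\frac{\omega(t)}t ,$$
where $E$ ranges over Borel sets. We call $X_t$ *non-compressing* if $\omega(t)=0$.

The flow is *rigid* if, off a null set, $v$ takes countably many values $v_i$. The pieces $A_i=\{v=v_i\}$ need only be measurable. In this case
$$\omega(t)=\int_{\mathbb R^d}\Big(\sum_i\mathbf 1_{A_i+tv_i}-1\Big)_+dx .$$
The hypotheses of the conjecture give a rigid flow with $p=2$ and $m=0$.

### 1.3. Main results

The results are as follows, with precise statements given later.

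- The Liu–Pego conjecture is true in every dimension. More generally, for every $p$, a rigid flow with an admissible potential and overlap rate zero has a locally convex potential (Theorem 3.1).
- On a convex domain, an admissible potential is convex if and only if its flow is non-compressing at all times. Rigidity is not needed (Theorem 3.1).
- These flows generate isometrically embedded rays in Wasserstein space. The rigid ones are classified by the volumes and velocities of their pieces (Corollaries 3.5 and 3.6).
- For $p=2$, a rigid flow with finite overlap rate $m$ has a velocity of locally bounded variation, and the negative part of $D^2\varphi$ has mass at most $m$. The constant is sharp (Theorem 4.1).

Our strategy is to compute with a regular object built from translates of a rough one, and retain a quantity that survives the limit. Injectivity need not survive regularization, but its first variation does. The quantity we carry to the limit is the volume of a contact set in Section 3, and the mass of the Hessian in Section 4. This gives two proofs of the conjecture.

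Section 2 collects background, Sections 3 and 4 contain the proofs, and Section 5 tests the hypotheses on examples.

### 1.4. Prior art

Rigidly breaking flows arise in the work of Liu, Pego, and Slepčev [16] on least action for incompressible fluids. Liu and Pego [15] classified those with convex potentials by a countable version of Alexandrov's theorem on polytopes. They also proved convexity under each of several additional hypotheses, including finitely many pieces, a continuous velocity, or a semiconvex potential.

The closest result is that of Bianchini and Talamini [5]. They prove the conjecture, for a wider class of measure-preserving maps, assuming $\nabla\varphi\in BV_{\rm loc}$. To our knowledge this is the strongest previous result. We remove the BV assumption, and we also treat other costs and nonzero overlap. In a different context, Bergkvist and Rullgård [4] obtained convexity for planar subharmonic functions whose gradient takes finitely many values.

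Several of our tools are classical. Lemma 3.2 is the usual first variation of a density constraint, and Lemma 3.3 is the standard passage from weak to viscosity subsolutions [14]. Lemma 3.4 is an Alexandrov–Bakelman–Pucci estimate, proved with Jensen's regularization [6, 13]. Deducing bounded variation from Poincaré inequalities, as we do in Lemma 4.2, is also a known device [19].

## 2. Basics of Optimal Transport and Differentiability

For probability measures with finite $p$-th moments, $W_p(\mu,\nu)^p$ is the minimum of $\int|x-y|^p\,d\gamma$ over couplings $\gamma$. A coupling concentrated on a set that is cyclically monotone for this cost is optimal [21, Theorem 5.10].

We write $D_{\rm ap}$ for the approximate derivative and use the following standard facts [2, 7].

- Maps that agree on a measurable set have the same approximate derivative almost everywhere on it, whenever one of the derivatives exists. The same holds for weak gradients of Sobolev functions.
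- If $F$ is approximately differentiable almost everywhere on $S$, then, up to a null set, $S$ is a countable disjoint union of compact sets on which $F$ is Lipschitz.
- If $F$ is locally Lipschitz on $S$, then $|F(S)|\le\int_S|\det D_{\rm ap}F|$. Equality holds if $F$ is injective.
- (Alexandrov.) At almost every point, a convex function has a second-order Taylor expansion, and its gradient is differentiable relative to its domain, with the same symmetric matrix [21, Theorem 14.25].

The next result is used only when $p\ne2$.

**Theorem 2.1** ([12, Theorem 3.63]). *If $\varphi\in W^{1,q}_{\rm loc}(\Omega)$ and $\operatorname{div}V(\nabla\varphi)\ge0$ in distributions, then $\varphi$ has an upper semicontinuous representative $\Omega\to[-\infty,\infty)$ with $\varphi(x)=\operatorname{ess\,lim\,sup}_{y\to x}\varphi(y)$ at every point.*

The remaining results are used only in Section 4. Their constants depend only on $d$.

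**Theorem 2.2.**

1. ([3, 10]) *Let $d\ge2$, and let $w$ be the Newtonian potential of a compactly supported finite signed measure $\sigma$, so that $\Delta w=\sigma$. Then $\nabla w$ is approximately differentiable almost everywhere, and $|\{|D_{\rm ap}\nabla w|>s\}|\le C|\sigma|(\mathbb R^d)/s$ for $s>0$.*
2. ([8]) *If $h$ is harmonic in a ball $B$ centered at $x$, then $|h(x)|^{1/2}\le C|B|^{-1}\int_B|h|^{1/2}$.*
3. ([1, 2]) *If $F\in BV_{\rm loc}$, the absolutely continuous part of $DF$ has density $D_{\rm ap}F$. The density of the singular part $D^sF$ with respect to $|D^sF|$ has rank one $|D^sF|$-almost everywhere.*

## 3. Non-compressing Flows: Convexity and Optimality

We identify functions that agree almost everywhere. Part (a) of the following theorem contains the conjecture.

**Theorem 3.1.** *Let $\Omega\subset\mathbb R^d$ be open, let $p\in(1,\infty)$, and let $\varphi$ be admissible.*

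*(a) If the flow is rigid and $m=0$, then $\varphi$ is locally convex.*

*(b) If $X_t$ is non-compressing for a dense set of $t\in(0,\infty)$, then $\varphi$ is locally convex.*

*(c) If $p=2$ and $X_t$ is non-compressing for a dense set of $t\in(0,\tau)$, then $\varphi+|x|^2/(2\tau)$ is locally convex.*

*(d) Conversely, if $\Omega$ and $\varphi$ are convex, then $X_t$ is non-compressing for every $t\ge0$.*

The main point is that a failure of convexity cannot be confined to the null set between the pieces. We show this in three lemmas.

### 3.1. From overlap to a differential inequality

**Lemma 3.2.** *If $m<\infty$, then every nonnegative $\zeta\in C_c^\infty(\Omega)$ satisfies*
$$\int_\Omega\langle v,\nabla\zeta\rangle\,dx\le m\|\zeta\|_\infty .$$

*Proof.* Extend $\zeta$ by zero. Apply the definition of $\omega(t)$ to the sets $\{\zeta>s\}$ and integrate over $0<s<\|\zeta\|_\infty$. This gives
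$$\int_\Omega\zeta(x+tv(x))\,dx\le\int_\Omega\zeta\,dx+\omega(t)\|\zeta\|_\infty .$$
Since $\zeta\ge0$, we may restrict both integrals to $S=\operatorname{supp}\zeta$. Hence
$$\int_S\frac{\zeta(x+tv(x))-\zeta(x)}t\,dx\le\frac{\omega(t)}t\|\zeta\|_\infty .$$
The integrand is dominated by $\|\nabla\zeta\|_\infty|v|\in L^1(S)$. Let $t\downarrow0$ along a sequence realizing $m$. ∎

For $\xi\ne0$, the matrix $DV(\xi)$ is symmetric positive definite. If $p=2$, it is the identity for all $\xi$. We call an upper semicontinuous function $\varphi:\Omega\to[-\infty,\infty)$ a *subsolution* if
$$\operatorname{tr}\big(DV(\nabla\psi(x))\,D^2\psi\big)\ge0\tag{3.1}$$
whenever $\psi$ is a quadratic polynomial and $\varphi-\psi$ has a finite local maximum at $x$. If $p\neq2$, we require (3.1) only when $\nabla\psi(x)\ne0$.

**Lemma 3.3.** *If $\varphi$ is admissible and $m=0$, then $\varphi$ has a representative that is a subsolution.*

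*Proof.* By Lemma 3.2, $\operatorname{div}v\ge0$. If $p=2$, take the subharmonic representative of $\varphi$. The sub-mean-value inequality gives (3.1).

Otherwise take the representative in Theorem 2.1. Suppose (3.1) fails at $x$, and normalize so that $\varphi(x)=\psi(x)$. Add $\eta|\cdot-x|^2$ to $\psi$, with $\eta>0$ small. On a small ball $B=B(x,r)\Subset\Omega$ we then have
$$\nabla\psi\ne0,\qquad \operatorname{div}V(\nabla\psi)<0,\qquad \varphi-\psi\le-\eta|\cdot-x|^2 .$$
The function $\zeta=(\varphi-\psi+\eta r^2/2)_+$ belongs to $W^{1,q}(B)$ and has compact support in $B$. It is positive on a set of positive measure, by the choice of representative. Since $v\in L^p(B)$, mollification shows that $\zeta$ is an allowed test function. Monotonicity of $V$ gives
$$0\ge\int_B\langle V(\nabla\varphi),\nabla\zeta\rangle\ge\int_B\langle V(\nabla\psi),\nabla\zeta\rangle=-\int_B\zeta\operatorname{div}V(\nabla\psi)>0,$$
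a contradiction. ∎

### 3.2. Transferring a volume estimate to rough potentials

Inequality (3.1) is nonlinear when $p\ne2$. We therefore regularize with a maximum of translates in place of an average of translates.

**Lemma 3.4.** *Let $\varphi$ be a subsolution, let $Z\subset\Omega$ be compact and convex with nonempty interior, and let $P$ be a quadratic polynomial such that*
$$\max_Z(\varphi-P)>\max_{\partial Z}(\varphi-P).\tag{3.2}$$
*If $p\ne2$, assume that $\nabla P\ne0$ on $Z$. Then, for every sufficiently small $\delta>0$, there are a concave $\delta$-Lipschitz function $g$ and a compact set $K\subset Z$ such that $|K|>0$ and $\varphi=P+g$ on $K$.*

*Proof.* Put $P_a(x)=P(x)+\langle a,x\rangle$ and $M(a)=\max_Z(\varphi-P_a)$. The function $M$ is finite and continuous. Take $\delta$ so small that (3.2) holds for every $P_a$ with $|a|\le\delta$. If $p\ne2$, also require $\delta<\min_Z|\nabla P|$.

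Let $K$ be the set of points that maximize $\varphi-P_a$ over $Z$ for some $|a|\le\delta$. By upper semicontinuity, $K$ is a compact subset of the interior of $Z$. On $K$ we have $\varphi=P+g$, where
$$g(x)=\min_{|a|\le\delta}\big(M(a)+\langle a,x\rangle\big).$$
It remains to prove that $|K|>0$.

*Step 1: regularization.* Define
$$\varphi^\varepsilon(x)=\max_{y\in Z}\Big(\varphi(y)-\frac{|x-y|^2}{2\varepsilon}\Big).\tag{3.3}$$
Then $\varphi^\varepsilon\ge\varphi$ on $Z$, and $\varphi^\varepsilon+|x|^2/(2\varepsilon)$ is finite and convex on $\mathbb R^d$. Define the compact set $K_\varepsilon$ in the same way as $K$, with $\varphi^\varepsilon$ in place of $\varphi$.

Suppose $x\in K_\varepsilon$ corresponds to the slope $a$, and $y$ attains the maximum in (3.3). Then
$$\varphi(y)-\frac{|x-y|^2}{2\varepsilon}-P_a(x)\ge M(a).$$
Since $\varphi$ is bounded above on $Z$, this gives $|x-y|^2\le C\varepsilon$. It also shows, by upper semicontinuity, that every cluster point of such points $x$ as $\varepsilon\to0$ lies in $K$. Thus any given neighborhood of $K$ contains $K_\varepsilon$ for all small $\varepsilon$. In particular, we may assume that all these points $x$ and $y$ are interior to $Z$.

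*Step 2: the slope map.* Put $w=\varphi^\varepsilon-P$, and choose $\Lambda=\Lambda(\varepsilon)>0$ so that $w+\Lambda|x|^2/2$ is convex. At each point of $K_\varepsilon$, this semiconvex function $w$ is touched from above by an affine function. So it is differentiable there, and $\nabla w$ maps $K_\varepsilon$ onto the closed ball $\overline B_\delta$.

Let $x,x'\in K_\varepsilon$ have slopes $a,a'$. For $z\in Z$,
$$w(x')+\langle a',z-x'\rangle-\tfrac\Lambda2|z-x'|^2\le w(z)\le w(x)+\langle a,z-x\rangle .$$
Also $w(x')\ge w(x)+\langle a,x'-x\rangle-\frac\Lambda2|x'-x|^2$. Together these give
$$\langle a'-a,z-x'\rangle\le\tfrac\Lambda2\big(|z-x'|^2+|x'-x|^2\big).$$
If $|x-x'|<\operatorname{dist}(K_\varepsilon,\partial Z)$, we may take $z-x'$ of length $|x-x'|$ in the direction of $a'-a$. We obtain $|a-a'|\le\Lambda|x-x'|$. Hence $\nabla w$ is locally Lipschitz on $K_\varepsilon$, and
$$|B_\delta|\le\int_{K_\varepsilon}|\det D^2w|\,dx .\tag{3.4}$$

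*Step 3: a bound independent of $\varepsilon$.* Let $x\in K_\varepsilon$ be a point where $\varphi^\varepsilon$ has a second-order expansion, with gradient $\xi=\nabla P(x)+a$ and Hessian $H$. Maximality gives $H\le D^2P$. If $y$ attains (3.3), then for small $h$,
$$\varphi(y+h)-\varphi(y)\le\varphi^\varepsilon(x+h)-\varphi^\varepsilon(x)=\langle\xi,h\rangle+\tfrac12\langle Hh,h\rangle+o(|h|^2).$$
Apply (3.1) at $y$ with Hessian $H+\eta I$, and let $\eta\downarrow0$. This gives $\operatorname{tr}(DV(\xi)H)\ge0$.

By the choice of $\delta$, we have $cI\le DV(\xi)\le CI$ with positive constants independent of $x$ and $\varepsilon$. Therefore
$$c\operatorname{tr}(D^2P-H)\le\operatorname{tr}\big(DV(\xi)(D^2P-H)\big)\le\operatorname{tr}\big(DV(\xi)D^2P\big)\le C'.$$
The matrix $D^2P-H=-D^2w(x)$ is positive semidefinite, so its determinant is at most a constant $C''>0$ independent of $\varepsilon$.

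By (3.4), $|K_\varepsilon|\ge|B_\delta|/C''$. By Step 1, every open neighborhood of $K$ has at least this measure. Hence $|K|>0$. ∎

*Proof of Theorem 3.1.* In (a)–(c) we have $m=0$, so we may take the representative from Lemma 3.3. Put $\kappa=0$ in (a) and (b), and $\kappa=1/\tau$ in (c). Let $u=\varphi+\kappa|x|^2/2$.

It suffices to prove the convexity inequality for $u$ on every segment in $\Omega$, allowing the value $-\infty$. Indeed, one point with $u=-\infty$ would then force $u=-\infty$ on a ball, contrary to local integrability.

Suppose the inequality fails on a segment $[y,y+Le]$, where $|e|=1$. Then there is an affine function $\ell$ with $u<\ell$ at both endpoints and $u(z)>\ell(z)$ at an interior point $z$. After a small perturbation, $\partial_e\ell\ne0$. Write $x=y+se+x^\perp$ with $x^\perp\perp e$, and set
$$Z=\{0\le s\le L,\ |x^\perp|\le r\},\qquad P=\ell+\eta s(L-s)+N|x^\perp|^2-\tfrac\kappa2|x|^2 .$$
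Choose $r>0$ so small that $Z\subset\Omega$ and $u<\ell$ on the two ends of $Z$. This is possible by upper semicontinuity. Choose $\eta>0$ with $\eta L<|\partial_e\ell|$ and $\eta L^2<u(z)-\ell(z)$. Finally choose $N$ with $Nr^2>\max_Z(u-\ell)$.

Then $\varphi-P$ is positive at $z$ and negative on $\partial Z$. If $p\ne2$, then $\kappa=0$ and $\partial_eP\neq0$ on $Z$. By Lemma 3.4, $\varphi=P+g$ on a set $K$ of positive measure, with $g$ concave.

Almost everywhere on $K$ we have $\nabla\varphi=\nabla P+\nabla g$, and this vector is nonzero if $p\ne2$. By Alexandrov's theorem, $H=D_{\rm ap}\nabla\varphi$ exists and is symmetric almost everywhere on $K$, with
$$\langle He,e\rangle\le\langle D^2P\,e,e\rangle=-2\eta-\kappa .\tag{3.5}$$

In case (a), $\nabla\varphi$ is constant on each piece, so $H=0$ almost everywhere. This contradicts (3.5).

In cases (b) and (c), put $R=DV(\nabla\varphi)$. Almost everywhere on $K$ we have $D_{\rm ap}X_t=I+tRH$. The matrix $RH$ is similar to $R^{1/2}HR^{1/2}$, so it has a negative eigenvalue. In case (c), $R=I$ and there is an eigenvalue less than $-1/\tau$. Thus, for almost every $x\in K$, the polynomial $t\mapsto\det(I+tRH)$ vanishes somewhere in the time interval under consideration.

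Take a countable dense set of non-compressing times. For one of these times, $|\det D_{\rm ap}X_t|\le1/2$ on a subset of $K$ of positive measure. This subset contains a compact set $S$ of positive measure on which $X_t$ is Lipschitz. For $E=X_t(S)$ we get
$$|E|\le\tfrac12|S|<|X_t^{-1}(E)|,$$
a contradiction. This proves (a)–(c).

For (d), let $t>0$, and suppose $X_t(x)=X_t(y)$ at two points where $\varphi$ is differentiable. Then
$$0\le\langle x-y,\nabla\varphi(x)-\nabla\varphi(y)\rangle=-t\langle v(x)-v(y),\nabla\varphi(x)-\nabla\varphi(y)\rangle .$$
Strict monotonicity of $V$ gives $v(x)=v(y)$, and so $x=y$. Almost everywhere on $\{\nabla\varphi=0\}$ the Jacobian of $X_t$ is $1$. Almost everywhere else it is $\det(I+t\,DV(\nabla\varphi)D^2\varphi)\ge1$. The area formula now gives $|X_t^{-1}(E)|\le|E|$ for every Borel set $E$. ∎

### 3.3. Broken translation manifolds

The first corollary extends the exact recovery of translations in [11], along rays, to objects that break. It allows discrete generating measures.

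**Corollary 3.5.** *Let $\Omega$ be convex, and assume the hypothesis of Theorem 3.1(a) or (b). Let $\mu$ be a probability measure concentrated on the points where the convex representative of $\varphi$ is differentiable, with $\int(|x|^p+|v|^p)\,d\mu<\infty$. Then the measures $\mu_t=(X_t)_\#\mu$ satisfy*
$$W_p(\mu_s,\mu_t)=|s-t|\,\|v\|_{L^p(\mu)},\qquad s,t\ge0 .$$
*In particular, Wassmap applied to $\mu_{t_1},\dots,\mu_{t_n}$ recovers the points $\|v\|_{L^p(\mu)}t_i$ up to an isometry of the line.*

*Proof.* Fix $t>0$ and let $h(z)=|z|^p/(pt^{p-1})$, so that $\nabla h(tv)=\nabla\varphi$. Convexity of $h$ and of $\varphi$ gives
$$h(X_t(y)-x)\ge h(tv(y))+\langle\nabla\varphi(y),y-x\rangle\ge h(X_t(y)-y)+\varphi(y)-\varphi(x).$$
Summing around cycles shows that the graph of $X_t$ is cyclically monotone for the cost. Hence $W_p(\mu_0,\mu_t)=t\|v\|_{L^p(\mu)}$. For general $s,t$, the coupling $(X_s,X_t)_\#\mu$ gives the upper bound, and the triangle inequality gives the lower bound. ∎

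Next, the classification of convex potentials in [15] becomes a classification of all admissible potentials whose pieces do not overlap.

**Corollary 3.6.** *Let $\Omega$ be bounded and convex. Take countably many distinct velocities $v_i$ and volumes $a_i>0$ with $\sum_ia_i=|\Omega|$. Up to an additive constant, exactly one admissible potential has $|\{v=v_i\}|=a_i$ for all $i$ and overlap rate zero. Its pieces are convex up to null sets, and $\omega(t)=0$ for all $t$.*

*Proof.* By McCann's theorem [17], there is an almost everywhere unique gradient of a convex function that pushes Lebesgue measure on $\Omega$ to $\sum_ia_i\delta_{V^{-1}(v_i)}$. This function is finite, and hence locally Lipschitz, in $\Omega$. Theorem 3.1(d) gives existence, and Theorem 3.1(a) gives uniqueness. The pieces agree almost everywhere with the convex sets $\{x\in\Omega:V^{-1}(v_i)\in\partial\varphi(x)\}$. ∎

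Displacement interpolation compresses volume no more than the dilation by $1-s$ does [18]. Among gradient maps, this property characterizes those with a convex potential.

**Corollary 3.7.** *Let $\Omega$ be convex, let $u\in W^{1,1}_{\rm loc}(\Omega)$, and put $Y_s(x)=(1-s)x+s\nabla u(x)$. Then $u$ is convex if and only if*
$$|Y_s^{-1}(E)|\le(1-s)^{-d}|E|\qquad\text{for all Borel }E\text{ and all }0<s<1 .$$

*Proof.* With $p=2$ and $\varphi=u$, we have $Y_s=(1-s)X_{s/(1-s)}$. Apply Theorem 3.1(b) and (d). ∎

## 4. Overlapping Flows: A Sharp Estimate

In this section $p=2$, and the pieces are allowed to overlap.

**Theorem 4.1.** *Let $\varphi\in W^{1,1}_{\rm loc}(\Omega)$ generate a rigid flow with $m<\infty$. Then $\nabla\varphi\in BV_{\rm loc}(\Omega)$, and $D^2\varphi=(\nu\otimes\nu)\,\Delta\varphi$ for a Borel unit vector field $\nu$. The negative part $(D^2\varphi)^-=(\nu\otimes\nu)(\Delta\varphi)^-$ satisfies*
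$$\big|(D^2\varphi)^-\big|(\Omega)\le\liminf_{t\downarrow0}\frac{\omega(t)}t .\tag{4.1}$$

The proof rests on the following regularity criterion.

**Lemma 4.2.** *Let $\varphi\in W^{1,1}_{\rm loc}(\Omega)$. Suppose that $\Delta\varphi$ is a locally finite signed measure and that $D_{\rm ap}\nabla\varphi\in L^1_{\rm loc}(\Omega)$. Then $\nabla\varphi\in BV_{\rm loc}(\Omega)$.*

*Proof.* For $d=1$ there is nothing to prove. Let $d\ge2$, and define the locally finite measure
$$\rho=|\Delta\varphi|+|D_{\rm ap}\nabla\varphi|\,dx .$$
Fix $B=B(x,r)$ with $2B\Subset\Omega$. Let $w$ be the Newtonian potential of the restriction of $\Delta\varphi$ to $2B$. Then $h=\varphi-w$ is harmonic in $2B$. The gradient of the Newtonian kernel is bounded by $C|z|^{1-d}$, so
$$\int_B|\nabla w|\le Cr\rho(2B).\tag{4.2}$$

Almost everywhere in $2B$ we have $D^2h=D_{\rm ap}\nabla\varphi-D_{\rm ap}\nabla w$. Chebyshev's inequality and Theorem 2.2(1) give
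$$|\{y\in2B:|D^2h(y)|>s\}|\le C\rho(2B)/s .$$
Consequently,
$$\int_{2B}|D^2h|^{1/2}\le\int_0^\infty\min\big\{|2B|,\,C\rho(2B)s^{-2}\big\}\,ds\le C\big(r^d\rho(2B)\big)^{1/2}.$$
Apply Theorem 2.2(2) to the entries of $D^2h$ on the balls $B(y,r)$ with $y\in B$. This yields $\sup_B|D^2h|\le Cr^{-d}\rho(2B)$. Together with (4.2), we obtain
$$\int_B|\nabla\varphi-\nabla h(x)|\le Cr\rho(2B).\tag{4.3}$$

Let $\varphi_r$ be the convolution of $\varphi$ with a standard mollifier supported in $B(0,r)$. The gradient of the mollifier has integral zero and size at most $Cr^{-d-1}$. Thus (4.3) gives
$$|D^2\varphi_r(x)|\le Cr^{-d}\rho(B(x,2r)).$$
Integrate over $x\in U$, where $U\Subset U'\Subset\Omega$. For small $r$ we get $\int_U|D^2\varphi_r|\le C\rho(U')$. Since $\nabla\varphi_r\to\nabla\varphi$ in $L^1(U)$, lower semicontinuity of the variation completes the proof. ∎

*Proof of Theorem 4.1.* Lemma 3.2 says that $\langle\Delta\varphi,\zeta\rangle\ge-m\|\zeta\|_\infty$ for nonnegative test functions $\zeta$. Given a compact set $S\subset\Omega$, choose a test function $0\le\chi\le1$ equal to $1$ on $S$. For any test function $\zeta$ supported in $S$, apply this inequality to $\|\zeta\|_\infty\chi\pm\zeta$. The result is
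$$|\langle\Delta\varphi,\zeta\rangle|\le\big(\langle\Delta\varphi,\chi\rangle+2m\big)\|\zeta\|_\infty .$$
So $\Delta\varphi$ is a locally finite signed measure. Lemma 3.2 then gives $(\Delta\varphi)^-(\Omega)\le m$.

Since the flow is rigid, $D_{\rm ap}\nabla\varphi=0$ almost everywhere. Lemma 4.2 shows that $\nabla\varphi\in BV_{\rm loc}$. By Theorem 2.2(3), $D^2\varphi$ is singular and its polar density has rank one. This density is symmetric and has norm one, so it equals $\pm\nu\otimes\nu$ with $|\nu|=1$. Taking traces gives $\Delta\varphi=\pm|D^2\varphi|$, with the same sign. Hence $D^2\varphi=(\nu\otimes\nu)\Delta\varphi$, and (4.1) follows. ∎

**Remark 4.3.** When $m=0$, Theorem 4.1 gives $D^2\varphi\ge0$. This proves the conjecture a second time, without Lemmas 3.3 and 3.4. It also shows directly that the BV hypothesis of [5] is automatic under the hypotheses of the conjecture.

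## 5. Examples

Throughout this section $p=2$.

### 5.1. A fold

Let $\Omega=(-1,1)^d$ and $\varphi=-|x_1|/2$. The two halves of the cube move into each other, and $\omega(t)=2^{d-1}t$ for $t\le1$. The negative part of $D^2\varphi$ has mass $2^{d-1}$, so equality holds in (4.1). In particular, the hypothesis $m=0$ in Theorem 3.1(a) cannot be weakened to $\omega(t)=O(t)$.

### 5.2. An anisotropic dilation

Let $\varphi=(ax_1^2-x_2^2)/2$ on a square, with $a>1$. The Jacobian $(1+at)(1-t)$ is at least $1$ for $0\le t\le\tau=1-1/a$. Thus, without rigidity, non-compression for a short time does not imply convexity. The smallest eigenvalue of $D^2\varphi$ is $-1$, and $\tau\to1$ as $a\to\infty$. So the constant in Theorem 3.1(c) is sharp.

### 5.3. A slip and a staircase

The field $v=(\operatorname{sign}x_2,0)$ slides two halves of a square past each other without overlap. The maps $X_t$ with $t>0$ are not monotone, and so are not optimal. The assumption that $v$ has a potential is therefore necessary.

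The Cantor function is continuous and piecewise affine, and its pointwise derivative vanishes almost everywhere. Its pieces never move, yet it is not convex. So the Sobolev hypothesis cannot be replaced by continuity.

## 6. Conclusion and Future Outlook

We proved the Liu–Pego conjecture and extended it to Sobolev potentials, to non-compressing flows, and to all exponents $p\in(1,\infty)$. A convex body that breaks along such a flow without overlap follows a Wasserstein geodesic, as a single translated object does. For the quadratic cost, the overlap rate bounds the total concavity of the potential with a sharp constant.

Two questions are left open here. We do not know for which rigid flows equality holds in (4.1). We also do not know whether Theorem 4.1 has an analogue for $p\ne2$, since Lemma 4.2 uses the linearity of the Laplacian.
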